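# Multiplying Random Node Features Yields 2-FWL, Quantum Isomorphism or Isomorphism, and Nothing Else

Claude

*Autonomous unpublished manuscript*

## Abstract

Puny, Ben-Hamu and Lipman showed that a graph network with random node features and Low-Rank Global Attention (LRGA) can simulate the 2-Folklore Weisfeiler-Lehman test (2-FWL). Their simulation multiplies features by tensor products, so the attention rank grows in every round. We ask what the network computes when the tensor product is replaced by a bilinear product $\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, used together with its adjoints.

We answer this as $d\to\infty$ for every normalized product whose monomials stay bounded. In more detail: (i) the separating power is exactly that of 2-FWL, of quantum isomorphism, or of isomorphism; (ii) two traces computed from the product decide which; and (iii) the three cases are realized by a random product, matrix multiplication and entrywise multiplication, respectively.

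Consequently, no such product matches $k$-FWL for any $k\ge3$. For matrix multiplication, it is undecidable whether two given graphs can be separated.

## 1 Introduction

Message-passing graph networks are no more powerful than vertex coloring, and random node features are a popular way to pass this limit. Puny et al. (2020) gave a concrete mechanism by which such features help. Inner products of random features encode $n\times n$ matrices, polynomial kernels multiply these matrices entrywise, and the LRGA module multiplies them as matrices. These operations make up an update step of 2-FWL.

The polynomial kernels are expensive. A kernel of degree $b$ on $D$ coordinates has $\binom{D+b-1}{b}$ features, and these become the coordinates of the next round. The networks that Puny et al. trained use the same rank in all layers. A network of that shape must fold the product of two features back into the original dimension. This suggests a question:

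> *Which isomorphism test does the network match when its features are multiplied without increasing their dimension, and how does this depend on the multiplication?*

A multiplication on $\mathbb R^d$ has $d^3$ parameters, so one might expect a large hierarchy of answers. We prove that there are three. The alignment with 2-FWL always persists. If the networks separate one pair that 2-FWL cannot, they separate all pairs that are not quantum isomorphic. If they separate one quantum isomorphic pair, they separate all non-isomorphic pairs.

The proof expands the network into tensor diagrams. Cauchy–Schwarz shows that the diagrams with a non-vanishing contribution are closed under a reflection operation. Repeated reflections turn $K_4$ into arbitrarily large grids, and $K_{3,3}$ into arbitrarily large complete bipartite graphs.

## 2 Related Work

**Random features.** Random node features were studied by Sato et al. (2021), and universality was proved by Puny et al. (2020) and Abboud et al. (2021). Kanatsoulis & Ribeiro (2024) count substructures through moments of such networks. Nerem et al. (2026) prove limitations that are uniform in the graph size. To our knowledge, the dependence on the feature product has not been classified, and no graph network was known to have exactly the power of quantum isomorphism.

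**Homomorphism counts.** We describe an architecture by the patterns it counts, as in Zhang et al. (2024). Our gaps do not hold for pattern classes in general. For example, the genus gives infinitely many levels between quantum isomorphism and isomorphism (Neuen & Seppelt, 2026).

**Dimension-preserving products.** Entrywise products and convolutions are used to sketch polynomial kernels (Kar & Karnick, 2012; Pham & Pagh, 2013). Convolutions and matrix products serve as binding operations (Plate, 1995; Gosmann & Eliasmith, 2019). Enforcing each equality in a pattern by its own random vector is familiar from join-size sketches (Dobra et al., 2002).

**Tensor diagrams.** Planar diagrams dominate for large random matrices ('t Hooft, 1974; Voiculescu, 1991), and certain series-parallel diagrams dominate for random tensors (Bonzom et al., 2011). These facts underlie two of our examples, whereas our theorem concerns arbitrary tensors. Our reflection inequality is an instance of edge-reflection positivity (Szegedy, 2007).

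For Latin squares, our first trace counts the octahedra of Gowers & Long (2020), and the first argument in Appendix A is a tensor version of their Lemma 1.8. The link between $K_4$ and groups also appears in Matúš (1999).

## 3 Preliminaries and notations

Input graphs $G$ are simple, have vertex set $[n]$ and carry no attributes. We write $A$ for the adjacency matrix, $J=\mathbf 1\mathbf 1^\top$, and $\circ$ for the entrywise product.

We use the matrix form of 2-FWL (Maron et al., 2019; Puny et al., 2020). It starts from $\mathsf Y^0=[I,A]$. The tensor $\mathsf Y^{l+1}$ appends to $\mathsf Y=\mathsf Y^l$ all matrix products $\mathsf Y^\beta\mathsf Y^\gamma$ with $|\beta|+|\gamma|\le n$, where $\mathsf Y^\beta$ is an entrywise monomial in the channels. Two graphs of order $n$ are distinguished if their multisets $\{\!\{\mathsf Y^l_{ij}\}\!\}$ differ for some $l$.

A *pattern* is a multigraph $F$, and
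$$\hom(F,G)=\sum_{\phi:V(F)\to[n]}\ \prod_{uv\in E(F)}A_{\phi(u)\phi(v)}.$$
Let $\mathcal S\subset\mathcal P\subset\mathcal A$ be the patterns with no $K_4$ minor, the planar patterns, and all patterns. Write $G\equiv_{\mathcal F}H$ if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F$. It suffices to test simple $F$. We use the following known results.

- $G\equiv_{\mathcal S}H$ iff 2-FWL does not distinguish $G$ and $H$ (Dvořák, 2010; Dell et al., 2018).
- $G\equiv_{\mathcal P}H$ iff $G$ and $H$ are quantum isomorphic in the commuting-operator sense (Mančinska & Roberson, 2020). This relation is undecidable and strictly coarser than isomorphism (Atserias et al., 2019).
- $G\equiv_{\mathcal A}H$ iff $G\cong H$ (Lovász, 1967).
- If a simple graph $F$ has treewidth greater than $k$, then $\hom(F,\cdot)$ separates some pair that $k$-FWL does not (Neuen, 2024).

We also use standard facts on minors (Diestel, 2017). The three classes are closed under minors, 1-sums and 2-sums. Every simple planar graph is a minor of a grid. A minor of a connected graph has a model whose branch sets partition the vertex set, and we always take such models.

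## 4 LRGA with a dimension-preserving product

A *product* is a tensor $T\in\mathbb R^{d\times d\times d}$ for each width $d$ in an infinite set. We suppress its dependence on $d$. It defines a multiplication $*_3$ and two adjoints:
$$x*_1y=\sqrt d\,T(\cdot,x,y),\qquad x*_2y=\sqrt d\,T(x,\cdot,y),\qquad x*_3y=\sqrt d\,T(x,y,\cdot).$$
For matrix multiplication, the adjoints are multiplications with a transposed factor.

*Letters* are independent $\mathcal N(0,I_d/d)$ vectors. A *monomial* is an expression built from letters by $*_1,*_2,*_3$, with repeated letters allowed.

**Definition 1 (Admissible product).** $T$ is *admissible* if it is

- *normalized*: $\|T\|_F^2/d\to1$, that is, $\mathbb E\|x*_3y\|^2\to1$ for distinct letters $x,y$; and
- *stable*: $\sup_d\mathbb E\|\omega\|^2<\infty$ for every monomial $\omega$.

These conditions ask that activations neither vanish nor explode as the width grows.

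**Definition 2 ($T$-network).** A $T$-network is a finite program on *vector features* in $\mathbb R^{n\times d}$ and *scalar features* in $\mathbb R^{n\times1}$. It starts from $\mathbf 1$ and finitely many matrices $R^1,R^2,\dots$, whose rows $r^a_i$ are distinct letters. Each step applies one of the following to earlier features.

1. *Scalar MLP:* $f(s^1,\dots,s^k)$ row by row, for any continuous $f$.
2. *Node-wise algebra:* $X+X'$, $\operatorname{diag}(s)X$, the row-wise product $X*_\ell X'$, or the row-wise inner product of $X$ and $X'$.
3. *Message passing:* $AZ$, for $Z$ of either kind.
4. *Global attention:* $Q(K^\top Z)$, for $Q,K$ of the same kind and $Z$ of either kind.

The output is $\mathcal N_d(G)=\mathbf 1^\top s$ for a scalar feature $s$. The program does not depend on $d$. It *separates* $G$ and $H$ if $\mathcal N_d(G)-\mathcal N_d(H)$ does not tend to $0$ in probability.

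**Rank and normalization.** Step 4 is the LRGA product, and its rank is at most $d$ at every depth. The LRGA normalizer $\eta=\frac1n\mathbf 1^\top QK^\top\mathbf 1$ can be computed as a scalar feature. Division by it is therefore covered whenever it stays away from zero.

**Relation to universality.** An MLP chosen separately for each $d$ could amplify random fluctuations into node identifiers, and would be universal with any product. Fixing the program isolates the mechanism of Puny et al., in which the randomness averages out.

## 5 Theoretical Analysis

### 5.1 Three expressive powers

Let $T_a=(T_{pqa})_{p,q}$ be the slices of $T$. Define a $d^2\times d^2$ matrix $M$ and two numbers by
$$M_{(a,c),(b,e)}=\operatorname{tr}\big(T_aT_b^\top T_cT_e^\top\big),\qquad \tau_k=\limsup_{d\to\infty}\frac{\operatorname{tr}M^k}{d}\quad(k=2,4).$$
Transposing inside the trace shows that $M$ is symmetric.

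**Main result.**

**Theorem 1.** *Let $T$ be admissible. Exactly one of the following holds.*

*(a) $\tau_2=\tau_4=0$, and $T$-networks separate exactly the pairs that 2-FWL distinguishes.*

*(b) $\tau_2>0=\tau_4$, and $T$-networks separate exactly the pairs that are not quantum isomorphic.*

*(c) $\tau_2,\tau_4>0$, and $T$-networks separate exactly the non-isomorphic pairs.*

Since grids have unbounded treewidth, the results in Section 3 give the following.

**Corollary 1.** *If $T$-networks separate one pair that 2-FWL does not, then they are bounded by no $k$-FWL. In particular, no admissible product matches $k$-FWL for any $k\ge3$. In case (b), it is undecidable whether two given graphs are separated by some $T$-network.*

Weight matrices and products of higher degree do not create a fourth case. A tensor $U$ of order $k\ge2$ defines row-wise operations $d^{(k-2)/2}U(x_1,\dots,\cdot,\dots,x_{k-1})$, one for each output position.

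**Theorem 2.** *Add the operations of finitely many further tensors to an admissible product, and suppose that all resulting monomials have bounded second moments. The separating power is again one of the three in Theorem 1.*

The proof is in Appendix B.

### 5.2 Proof of Theorem 1

The proof has four steps: (i) expand inner products of monomials into diagrams; (ii) show that networks simulate 2-FWL and count every minor of a diagram that survives in the limit; (iii) prove a matching upper bound; and (iv) classify the surviving diagrams.

**Part (i).** A *diagram* $\Gamma$ is a connected multigraph with all degrees equal to 2 or 3. The half-edges, or *legs*, at each vertex of degree 3 are numbered $1,2,3$.

Place $T$ at each vertex of degree 3 and $I_d$ at each vertex of degree 2, and contract indices along all edges. The *weight* $w_d(\Gamma)$ is the result divided by $d$. Subdividing an edge does not change it.

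Given monomials $\omega,\omega'$, join the roots of their expression trees by a *root edge*. A vertex computing $*_\ell$ has leg $\ell$ toward the root edge and its inputs on the other legs, in order. A perfect matching $\pi$ of the leaves closes this tree into a diagram $\Gamma_\pi$. Call $\pi$ *consistent* if it pairs only equal letters.

**Lemma 1.** *For every product,*
$$\mathbb E\langle\omega,\omega'\rangle=\sum_{\pi\text{ consistent}}w_d(\Gamma_\pi).\tag{1}$$
*The product is stable iff each $w_d(\Gamma)$ is bounded in $d$. In that case $\operatorname{Var}\langle\omega,\omega'\rangle=O(1/d)$.*

*Proof.* A tree with $v$ multiplications has $v+2$ leaves. The multiplications contribute a factor $d^{v/2}$. In Wick's formula, each consistent matching contributes $d^{-(v+2)/2}$ times the contraction of $\Gamma_\pi$. This gives (1), so bounded weights imply stability.

Conversely, any diagram $\Gamma$ can be *opened*. Choose a spanning tree, subdivide every other edge twice, and delete its middle piece. The result is a tree whose leaves come in pairs. Give each pair its own letter and choose a root edge. Evaluate toward that edge, letting vertices of degree 2 pass their input on. The two resulting monomials have exactly one consistent matching, so
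$$w_d(\Gamma)=\mathbb E\langle\omega,\omega'\rangle .$$
Stability and Cauchy–Schwarz bound this quantity.

For the variance, apply Wick's formula to two copies of the tree. Matchings that do not link the copies sum to the squared mean. Every other matching gives a connected diagram $\Gamma$ and contributes $w_d(\Gamma)/d$. ∎

Call an infinite set of widths *regular* if every $w_d(\Gamma)$ has a limit $w(\Gamma)$ along it. There are countably many diagrams, so every infinite set of widths contains a regular one. We fix a regular set until the last paragraph of the proof, and say that $\Gamma$ *survives* if $w(\Gamma)\ne0$. By Lemma 1,
$$\langle\omega,\omega'\rangle\longrightarrow\sum_{\pi\text{ consistent}}w(\Gamma_\pi).\tag{2}$$
Here and below, limits of random quantities are in probability.

**Part (ii).**

**Proposition 1.** *(a) If 2-FWL distinguishes $G$ and $H$, some network has different limits on them.*

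*(b) If $F$ is a minor of a surviving diagram $\Gamma$, some network tends to $w(\Gamma)\hom(F,G)$ on every $G$.*

*Proof.* (a) Call a graph-dependent matrix $P$ *realizable* if a fixed subprogram maps every feature $Z$ to $\hat PZ$, where $\hat P$ does not depend on $Z$ and $\hat P\to P$. The matrices $I$, $A$ and $J$ are realizable, the last by attention with $Q=K=\mathbf 1$. So are products of realizable matrices.

For the entrywise product of realizable $P$ and $P'$, take
$$Q=(\hat PR^1)*_3(\hat P'R^2),\qquad K=R^1*_3R^2.$$
By (2) and normalization, $\langle r^1_k*_3r^2_l,\ r^1_j*_3r^2_j\rangle$ tends to $1$ if $k=l=j$, and to $0$ otherwise. Hence
$$(QK^\top)_{ij}=\sum_{k,l}\hat P_{ik}\hat P'_{il}\langle r^1_k*_3r^2_l,\ r^1_j*_3r^2_j\rangle\longrightarrow P_{ij}P'_{ij}.$$
By induction, every $(\mathsf Y^l)^\beta$ is realizable. The power sums $\mathbf 1^\top(\mathsf Y^l)^\beta\mathbf 1$ determine both $n$ and the multiset of colors.

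(b) Fix a model of $F$ in $\Gamma$. Set $P_e=I$ on a spanning tree of each branch set, $P_e=A$ on the edges representing $E(F)$, and $P_e=J$ on all other edges. Then
$$\sum_{\phi:V(\Gamma)\to[n]}\ \prod_{e=uv}(P_e)_{\phi(u)\phi(v)}=\hom(F,G).\tag{3}$$
Open $\Gamma$ as in Lemma 1. For an opened edge $e$, put $P_e$ on one remaining piece and $I$ on the other. Feed each pair of leaves its own matrix $R^a$. Evaluate toward the root edge, multiplying by the assigned matrix on each edge. At the root edge, apply its matrix to one side, take the row-wise inner product, and sum.

Expand the output over all maps from the tree's vertices to $[n]$. By (2), the inner product in a term tends to $w(\Gamma)$ if paired leaves have equal images, and to $0$ otherwise. The limit is therefore $w(\Gamma)$ times (3). ∎

**Part (iii).**

**Proposition 2.** *Every network has a deterministic limit on every graph. If all surviving diagrams belong to $\mathcal F\in\{\mathcal S,\mathcal P,\mathcal A\}$ and $G\equiv_{\mathcal F}H$, then the limits on $G$ and $H$ agree.*

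*Proof.* Let $\mathcal F$ contain all surviving diagrams. A *rooted pattern* is a triple $(F,s,t)$ with $F+st\in\mathcal F$, where $s=t$ is allowed. On a graph it defines the matrix whose $(i,j)$ entry counts homomorphisms with $s\mapsto i$ and $t\mapsto j$. An *operator* is a formal linear combination of rooted patterns. Examples are $I$, $A$ and $J$, and the transpose of an operator is an operator.

Operators are closed under substitution. That is, if each edge $e$ of a rooted pattern is oriented and carries an operator $P_e$, then
$$(i,j)\mapsto\sum_{\phi(s)=i,\ \phi(t)=j}\ \prod_{e=uv}(P_e)_{\phi(u)\phi(v)}\tag{4}$$
is an operator. By linearity we may assume that each $P_e$ is a rooted pattern $(F_e,s_e,t_e)$, and replace the edges one at a time. Each replacement is a 2-sum with $F_e+s_et_e$. If either glued edge is a loop, it is instead a contraction followed by a 1-sum. These operations preserve $\mathcal F$.

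Substituting into a two-edge path, a pendant edge and a loop shows that $PP'$, $\operatorname{diag}(P\mathbf 1)$ and $P\circ I$ are operators.

Define *tree expressions* recursively as $PR^a$ and $P(E*_\ell E')$, where $P$ is an operator and $E,E'$ are tree expressions. Call a vector feature *negligible* if each row is a combination of a fixed finite set of monomials, with random coefficients tending to $0$.

Fix any graphs $G,H$. We prove the following by induction over the program, with the same formal expressions on both graphs:

- each scalar feature tends to $P\mathbf 1$ for some operator $P$;
- each vector feature is a finite sum of tree expressions plus a negligible feature.

First we show that $XX'^\top$ tends to an operator for any two vector features of this form. By (2), the negligible parts do not contribute. After factoring out the outermost operators, it suffices to treat two tree expressions whose outermost operators are $I$.

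Join their trees by a root edge. Expand $(XX'^\top)_{ij}$ over maps $\phi$ that send the two roots to $i$ and $j$. A matching $\pi$ is consistent iff paired leaves carry the same $R^a$ and have the same image under $\phi$. By (2), the limit is a sum over matchings satisfying the first condition.

The term for $\pi$ is $w(\Gamma_\pi)$ times (4), applied to $\Gamma_\pi$ minus its root edge, with $I$ on the matching edges. If $w(\Gamma_\pi)\ne0$, then $\Gamma_\pi\in\mathcal F$, so this term is an operator.

We now check the program steps.

- Sums and products of vector features preserve the stated form.
- Gating by $\operatorname{diag}(s)$, message passing and attention multiply a feature by a matrix that tends to an operator. For scalar $Q,K$, this limit has the form $PJP'^\top$. These steps also preserve the form.
- A row-wise inner product tends to some $(P\circ I)\mathbf 1$.
- The limiting arguments of a scalar MLP take finitely many values on $G$ and $H$, and $f$ agrees with a polynomial on these values. The claim follows from continuity and the identity $(P\mathbf 1)\circ(P'\mathbf 1)=\operatorname{diag}(P\mathbf 1)P'\mathbf 1$.

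The output thus tends to $\mathbf 1^\top P\mathbf 1$. This is the same linear combination of homomorphism counts from $\mathcal F$ on both graphs. ∎

**Part (iv).** Let $F$ be a connected multigraph, and let $W\subset V(F)$ be such that $W$ and its complement are non-empty and connected. The *reflection of $F$ at $W$* consists of two copies of $F-W$, with an edge joining the two copies of $u$ for each edge from $u\notin W$ to $W$. In a diagram, the new edge uses at both ends the leg that the old edge used at $u$.

**Lemma 2.** *Every reflection of a surviving diagram survives.*

*Proof.* Contract the two sides of the cut separately. This gives tensors $x,y$, with one index for each cut edge, such that $d\,w_d(\Gamma)=\langle x,y\rangle$. The reflections $\Gamma',\Gamma''$ at the two sides are diagrams, with weights $\|x\|^2/d$ and $\|y\|^2/d$. Hence
$$0<w(\Gamma)^2\le w(\Gamma')\,w(\Gamma'').$$
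Both factors are finite, so both are non-zero. ∎

Say that a connected loopless multigraph *occurs* if it is a minor of a surviving diagram. Occurrence is preserved by taking connected minors, and by subdivision. It is also preserved by reflection. To reflect $F$ at $W$, reflect the diagram at the union of the branch sets of $W$. That union and its complement are connected, and the two copies of the remaining branch sets model the reflection of $F$.

**Proposition 3.** *(a) If some surviving diagram lies outside $\mathcal S$, then every simple planar graph is a minor of a surviving diagram.*

*(b) If some surviving diagram lies outside $\mathcal P$, then every simple graph is a minor of a surviving diagram.*

*Proof.* (a) Here $K_4$ occurs. Its reflection at a vertex is the triangular prism. Contracting an edge between the two triangles gives the wheel with four spokes. Subdividing the four rim edges gives the $3\times3$ grid.

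The reflection of the $p\times q$ grid at its last row is the $(2p-2)\times q$ grid. Since $2p-2>p$ for $p\ge3$, repeated reflections in both directions give arbitrarily large grids.

(b) A non-planar graph of maximum degree 3 contains a subdivision of $K_{3,3}$, so $K_{3,3}$ occurs. Reflect $K_{p,q}$ at a vertex on the side of size $p$, and contract the $q$ new edges. The result is $K_{2p-2,q}$. Thus every $K_{m,m}$ occurs, and it has $K_m$ as a minor. ∎

Two diagrams detect the hypotheses of Proposition 3. The following is proved in Appendix A.

**Proposition 4.** *There are diagrams $\Gamma_2,\Gamma_4$ with $w_d(\Gamma_k)=\operatorname{tr}M^k/d$. Some surviving diagram lies outside $\mathcal S$ iff $\Gamma_2$ survives. Some surviving diagram lies outside $\mathcal P$ iff $\Gamma_4$ survives.*

Let $\mathcal F$ be the smallest of $\mathcal S,\mathcal P,\mathcal A$ that contains all surviving diagrams. By Propositions 1–3, some network has different limits on $G$ and $H$ iff $G\not\equiv_{\mathcal F}H$. By Proposition 4, $\mathcal F=\mathcal S$ iff $w(\Gamma_2)=0$, and $\mathcal F=\mathcal A$ iff $w(\Gamma_4)>0$.

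Finally, let the regular set vary. A network separates $G$ and $H$ iff its limits differ along some regular set. Likewise, $\tau_k>0$ iff $\Gamma_k$ survives along some regular set. The classes are nested, so the separating power is that of the largest $\mathcal F$ that arises. This proves Theorem 1. ∎

## 6 Examples

The following products are admissible, the first almost surely. The computations are in Appendix C.

| Product | $\operatorname{tr}M^2/d$ | $\operatorname{tr}M^4/d$ | Separating power |
|---|---|---|---|
| Random tensor, i.i.d. $\mathcal N(0,d^{-2})$ entries | $\to0$ | $\to0$ | 2-FWL |
| $\sqrt N\,xy$ on $N\times N$ matrices, $d=N^2$ | $1$ | $1/d$ | quantum isomorphism |
| Convolution on the symmetric group $S_m$, $d=m!$ | $1$ | $\to0$ | quantum isomorphism |
| Circular convolution | $1$ | $1$ | isomorphism |
| $\sqrt d\,x\circ y$ | $1$ | $1$ | isomorphism |

For convolution on any finite group, $\operatorname{tr}M^4/d$ is the probability that two random elements commute.

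A generic product is therefore the weakest. In contrast, every product computed by a small bilinear layer with bounded weights is the strongest.

**Proposition 5.** *Let $T$ be admissible, with $x*_3y=\sqrt d\,W_3(W_1^\top x\circ W_2^\top y)$. Suppose that $W_\ell\in\mathbb R^{d\times h}$, $h\le Cd$ and $\|W_\ell\|_{\rm op}\le C$ for a constant $C$. Then $T$-networks separate all non-isomorphic graphs.*

*Proof.* Let $u_m,v_m,z_m$ be the columns of $W_1,W_2,W_3$, and put $t_m=T(u_m,v_m,z_m)$. Then $\sum_mt_m=\|T\|_F^2\sim d$, so $\sum_mt_m^4=\Omega(d)$.

With $T_z=\sum_az_aT_a$, we have
$$(z\otimes z)^\top M(z\otimes z)=\operatorname{tr}\big((T_zT_z^\top)^2\big)\ge\|T_z\|_{\rm op}^4.$$
Also $|t_m|\le C^2\|T_{z_m}\|_{\rm op}$. Hence $\operatorname{tr}(MB)=\Omega(d)$ for $B=\sum_m(z_m\otimes z_m)(z_m\otimes z_m)^\top$.

The matrix $B$ has rank at most $h$. Its operator norm equals that of $(W_3^\top W_3)\circ(W_3^\top W_3)$, which is at most $C^4$. Hölder's inequality gives $\operatorname{tr}(MB)\le C^4h^{3/4}(\operatorname{tr}M^4)^{1/4}$. Thus $\tau_4>0$. ∎

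## 7 Conclusions

The alignment of LRGA with 2-FWL persists when the rank is not allowed to grow with depth, and for a generic product it is exact. The only other possible powers are quantum isomorphism and isomorphism, and two traces distinguish the cases.

These results concern a fixed network on fixed graphs as the width grows. They give no sample complexity bound. We leave open the width required as a function of $n$, and whether other powers appear if the adjoints are forbidden.

## A Proof of Proposition 4

**The two diagrams.** A *square* consists of four copies of $T$ on a 4-cycle. Its edges alternately use leg 1 at both ends and leg 2 at both ends, and the four legs numbered 3 are free. Its tensor is $\operatorname{tr}(T_aT_b^\top T_cT_e^\top)$, with $a,b,c,e$ in cyclic order. To *double* a piece along some free legs, take two copies and join each of those legs to its twin.

Let $\Gamma_2$ be the square doubled along all four legs. Its weight is $\|M\|_F^2/d$. It is the cube, which has a $K_4$ minor.

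Doubling the square along two opposite legs gives a piece with tensor $MM^\top$. Let $\Gamma_4$ be this piece doubled along all its free legs. Its weight is $\operatorname{tr}M^4/d$.

The diagram $\Gamma_4$ is a ring of four squares. Keep one square $abce$. Contract the square attached at $a,c$ to a vertex $x$, and the other two squares to a vertex $y$. This gives $K_{3,3}$ with sides $\{x,b,e\}$ and $\{y,a,c\}$. Both "if" directions follow.

**Pinned vertices.** For the converses we refine occurrence. Some vertices of degree 3 in $F$ may be *pinned*, and these have numbered legs. We require the branch set of a pinned vertex to be a single vertex of the surviving diagram, with matching leg numbers.

The argument in Part (iv) shows that reflection preserves this kind of occurrence, with copies of pinned vertices pinned. We may also unpin a vertex. We may contract an edge with unpinned ends, discarding loops, or delete such an edge if the graph stays connected. A fully pinned graph that occurs is itself a surviving diagram.

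A surviving diagram outside $\mathcal S$ contains a subdivision of $K_4$, and one outside $\mathcal P$ contains a subdivision of $K_{3,3}$. Choose a branch vertex $u$. All three of its edges belong to the subdivision, so the other branch sets can be enlarged to cover every vertex except $u$. Thus $K_4$, respectively $K_{3,3}$, occurs with $u$ pinned.

**From $K_4$ to $\Gamma_2$.** Let $a,b,c$ be the neighbors of $u$ at legs $1,2,3$.

1. Reflect at $\{a\}$. This gives a prism in which $u$ and its twin are joined through leg 1.
2. Reflect at the two copies of $b$, which are adjacent. This gives a cube in which four copies of $u$ form a square and four copies of $c$ form the opposite face.
3. Reflect at that opposite face. This gives $\Gamma_2$, fully pinned.

**From $K_{3,3}$ to $\Gamma_4$.** For a connected piece $D$ of pinned vertices, define $C(D,h)$ as follows. Attach a separate unpinned *terminal* to each free leg of $D$, and join every terminal to each of $h$ unpinned *hubs*. We start from $K_{3,3}=C(u,2)$.

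Reflect $C(u,h)$ at a hub, contract each terminal with its twin, and unpin the twin of $u$. That twin becomes a hub, so the result is $C(u,2h-1)$. Doing this twice gives $C(u,5)$.

Next, let $L$ be a non-empty proper subset of the terminals of $C(D,h)$. The set consisting of $L$ and one hub is connected, and so is its complement. Reflect at this set. Contract each remaining hub with its twin, and delete the edges between twin terminals. The result is $C(D',h-1)$, where $D'$ is $D$ doubled along the legs leading to $L$.

Apply this move three times: along leg 1, then along both legs numbered 2, and then along two opposite legs of the resulting square. We reach $C(D,2)$, where $D$ has tensor $MM^\top$. Its unpinned vertices form a connected set. Reflecting at that set gives $\Gamma_4$, fully pinned. ∎

## B Proof of Theorem 2

Allow a vertex of a diagram to carry any of the given tensors, with its degree equal to the tensor's order and its legs numbered. A tree with internal degrees $k_u$ has $2+\sum_u(k_u-2)$ leaves. The factors $d^{(k_u-2)/2}$ and Wick's formula therefore again leave exactly one factor $1/d$, and Lemma 1 holds.

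Propositions 1 and 2 hold with tree expressions of the corresponding arities. Lemma 2 and Proposition 3(a) do not use the degree bound.

In Proposition 3(b), Wagner's theorem now gives a $K_{3,3}$ or a $K_5$ minor. Reflecting $K_5$ at a vertex gives cliques on $\{1,2,3,4\}$ and $\{1',2',3',4'\}$, joined by the edges $ii'$. Contract $1'2'$ to $x$ and $3'4'$ to $y$. The result contains $K_{3,3}$ with sides $\{x,3,4\}$ and $\{y,1,2\}$.

So Proposition 3 holds in full, and the three cases follow from Propositions 1–3 as before. ∎

## C Computations for the examples

By Lemma 1, stability follows from bounded weights. Cycles have weight 1, so we may suppress vertices of degree 2 and consider diagrams with $v$ vertices and $3v/2$ edges. The deterministic examples all have $\|T\|_F^2=d$.

**Entrywise product.** Here $T_{abc}=\mathbb 1[a=b=c]$, and every weight is $1$.

**Matrix product.** Here $T(x,y,z)=N^{-1/2}\sum_{i,j,k}x_{ij}y_{jk}z_{ik}$. A diagram has weight $N^{f-v/2-2}$, where $f$ is the number of closed index loops. These loops bound the faces of an embedding in a connected surface, so Euler's formula gives $f\le v/2+2$.

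Up to a common reordering of columns, $T_{(i,k)}=N^{-1/2}E_{ik}\otimes I_N$. For $a=(i,k)$ and $c=(i',k')$, the entry $M_{(a,c),(b,e)}$ is therefore $1/N$ if $b=(i',k)$ and $e=(i,k')$, and is zero otherwise. Hence $M^2=N^{-2}I_{N^4}$, which gives $\operatorname{tr}M^2=d$ and $\operatorname{tr}M^4=1$.

**Convolution.** For a group of order $d$, take $T_{pqa}=d^{-1/2}\mathbb 1[pq=a]$. In a non-zero term of a contraction, the labels on the $v/2+1$ edges outside a spanning tree determine all labels. Thus $0\le w_d(\Gamma)\le1$.

We have $M_{(a,c),(b,e)}=d^{-1}\mathbb 1[e=ab^{-1}c]$, so $\operatorname{tr}M^2=d$. With $g=a'^{-1}a$ and $g'=c'c^{-1}$,
$$(M^2)_{(a,c),(a',c')}=d^{-2}\,\#\{b:bgb^{-1}=g'\}.$$
Summing the squares gives $\operatorname{tr}M^4=d^{-1}\sum_g|\mathrm{Cent}(g)|$, where $\mathrm{Cent}(g)$ is the centralizer. This is the number of conjugacy classes. It equals $d$ for an abelian group and is $o(m!)$ for $S_m$.

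**Random tensor.** The tensor is sampled once for each width, independently of the node features. Wick's formula gives
$$\mathbb E\,w_d(\Gamma)=d^{-v-1}\sum_\sigma d^{c(\sigma)}.$$
Here $\sigma$ ranges over pairings of the vertices. The number $c(\sigma)$ counts the classes of edges obtained by identifying equally numbered legs of paired vertices.

Each pair meets at most three classes, and the hypergraph that the pairs form on the classes is connected. Hence $c(\sigma)\le2(v/2)+1$, and the mean converges. For a pairing that links two copies of $\Gamma$, the same argument gives $c(\sigma)\le2v+1$, against a normalization of $d^{-2v-2}$. The variance is therefore $O(1/d)$.

A Gaussian polynomial $p$ of degree at most $v$ satisfies $\mathbb Ep^4\le9^v(\mathbb Ep^2)^2$ (Janson, 1997). The fourth central moment of $w_d(\Gamma)$ is thus $O(d^{-2})$. By Borel–Cantelli, almost surely every weight converges to the limit of its mean. This gives stability. It also gives normalization, since $\|T\|_F^2/d$ is a weight with mean $1$.

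For the cube $\Gamma_2$, an edge forms a class by itself only if it joins paired vertices. At most 4 of the 12 edges do so. Hence $c(\sigma)\le4+8/2=8<9$, and $\tau_2=0$ almost surely. Theorem 1 then gives $\tau_4=0$. ∎
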